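\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,array,cite}

\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Almost-Global Exponential Stabilization of Planar Formations at Rest: The Minimum Communication for Smooth Time-Invariant Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent controller steers $N$ single integrators almost globally to a planar formation on any connected sensing graph without a common orientation. It uses at least $N-1$ internal states and transmits as many scalars. This paper removes the internal states and determines how much of the communication is needed. We assume distinct target positions, local frames of equal handedness, and messages that travel along sensing edges. Call a component of the graph with one agent deleted a \emph{deaf branch} if that agent sends nothing into it. If there are no four pairwise disjoint deaf branches, then a smooth memoryless controller with suitable gains, sending at most one bounded scalar per one-way link, makes the formation locally exponentially stable and almost globally attractive. If there are four, then no smooth time-invariant controller stabilizes the formation exponentially at rest for all frame orientations, even locally and even with finite-dimensional internal states and messages of any size. For such controllers, the minimum number of one-way links is thus the number of blocks of the graph minus the largest number of blocks traversed by a subtree with at most three leaves. It is zero for paths, trees with three leaves, and 2-connected graphs.
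\end{abstract}

\section{Introduction}
A formation controller has to produce a prescribed shape from the information that the agents can sense, store, and exchange \cite{oh2015}. When the agents have no common orientation, these resources can be traded against one another, and it is natural to ask how little of each is enough.

With sufficiently many sensing links, neither storage nor messages are required. Complex-Laplacian laws produce a planar shape on 2-rooted graphs \cite{lin2013,lin2014}, and a nonlinear distance term then fixes its size \cite{lin2014,fathian2019}. Related laws are available for polygons \cite{marina2017} and for directed triangulated graphs \cite{mehdifar2023}. On graphs that are only connected, the agents can instead exchange auxiliary variables in order to align or estimate their orientations \cite{oh2014,lee2016}.

The closest result is that of Zhao, Wu, and Garc\'ia de Marina \cite[Thm.~4 and Prop.~1]{zhao2026}. On any connected graph, their controller uses relative positions in local frames to obtain almost-global convergence and local exponential stability. It runs on a spanning tree, and if this tree has $L$ leaves, it integrates $2(N-1)-L\geq N-1$ virtual phases and transmits the same number of scalars. Bautista Villar \emph{et al.} \cite{bautista2026} subsequently obtained convergence from every configuration with distinct neighbors, together with collision avoidance between neighbors. Their law keeps the exchange of scalars, is singular when neighbors coincide, and stores turn counts unless the motion is confined by field-of-view limits. Neither work determines which messages are necessary. Table~\ref{tab} compares them with the present paper.

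\begin{table*}
\centering
\caption{Planar formation control on sparse graphs without a common orientation.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.7cm}p{3.9cm}p{4.3cm}p{5.2cm}}
\hline
 & \textbf{Virtual phases} \cite{zhao2026} & \textbf{Lifted coordinates} \cite{bautista2026} & \textbf{This paper}\\
\hline
Transmitted scalars & $2(N-1)-L$ & One per edge direction & $\kappa(\mathcal G)\leq N-3$, see \eqref{eq:kappa}\\
Lower bound & Not addressed & Not addressed & $\kappa(\mathcal G)$, for smooth time-invariant exponential stabilization at rest\\
Memory & $2(N-1)-L$ phases & Turns; none with a field of view & None\\
Coincident neighbors & Transmitted angle undefined & Law undefined; never reached & Law and messages smooth\\
Convergence & Almost global; global on stars & If neighbors start apart & Almost global\\
Target positions & Distinct for neighbors & Distinct for neighbors & Pairwise distinct$^\dagger$\\
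Gains & Arbitrary & Arbitrary & Computed from the target$^\dagger$\\
\hline
\multicolumn{4}{l}{$^\dagger$With $N-2$ scalars, only neighbors need distinct targets and the gains are arbitrary (Corollary~\ref{cor:gains}).}
\end{tabular}
\end{table*}

Our starting point is that a group of agents attached to the others through a single agent cannot sense its own rotation about that agent. Unless it receives a message, this rotation has to be corrected by the rest of the team. We show that the team can do so for three disjoint groups, but not for four. The contributions are the following.
\begin{itemize}
\item For every connected sensing graph and every target with distinct positions, we construct a smooth memoryless controller that is almost globally convergent and locally exponentially stable, provided that the communication pattern has no four pairwise disjoint deaf branches (Theorem~\ref{thm:suff}). No genericity of the target is assumed.
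\item We prove that the same condition is necessary for local exponential stabilization at rest, under all frame orientations, by any smooth time-invariant finite-dimensional controller that communicates along sensing edges (Theorem~\ref{thm:nec}). This class contains the controller of \cite{zhao2026}.
\item Under these assumptions, we obtain an exact characterization (Theorem~\ref{thm:main}) and a formula for the minimum number of one-way links (Corollary~\ref{cor:min}). In the two examples of \cite{zhao2026}, the number of transmitted scalars drops from $12$ to $0$ and from $28$ to $9$.
\end{itemize}

Several ingredients are borrowed. Our linear law along paths is a complex-Laplacian law with Ballantine gains \cite{lin2013,lin2014,ballantine1970}. The use of one frame-independent scalar per link, and the way in which unstable equilibria are discarded, follow \cite{zhao2026}. We also use damping control \cite{jurdjevic1978} and composite Lyapunov functions \cite{saberi1984}, and the lower bound is a dimension count in the spirit of \cite{wang1973,brockett1983}. The main new elements are the graph condition and the potential of Lemma~\ref{lem:W}, which lets one agent orient three branches without any message.

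Sections~\ref{sec:pre} and~\ref{sec:prob} fix the notation and the problem. Section~\ref{sec:graph} introduces the graph condition and proves its necessity. Section~\ref{sec:ctrl} constructs and analyzes the controller. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Graph Theory}
Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph on $N\geq3$ vertices, and $\mathcal N_j$ is the set of neighbors of $j$. A \emph{branch at $c$} is the vertex set of a component of $\mathcal G-c$. Equivalently, it is a nonempty connected set of vertices whose only outside neighbor is $c$. The complement of a branch is connected.

A \emph{tripod} is a subtree of $\mathcal G$ with at least one edge and at most three leaves. It is thus a path, or three paths joined at a common end. Any three vertices lie in a tripod.

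A \emph{block} is a maximal connected subgraph that has no cut vertex of its own, i.e., a bridge or a maximal 2-connected subgraph. The blocks partition $\mathcal E$, and after the edges of a block are deleted, each component contains exactly one vertex of that block \cite{diestel}. Let $b(\mathcal G)$ be the number of blocks, let $\tau(\mathcal G)$ be the largest number of blocks in which a single tripod has an edge, and put
\begin{equation}\label{eq:kappa}
\kappa(\mathcal G):=b(\mathcal G)-\tau(\mathcal G).
\end{equation}
For a tree, $\kappa(\mathcal G)$ counts the edges outside a largest tripod. In general $\kappa(\mathcal G)\leq N-3$, since $b\leq N-1$, and $\tau\geq2$ unless $b=\tau=1$.

\subsection{Planar Rotations}
We identify the plane with $\mathbb C$, so that a rotation is a multiplication by $e^{\ii\alpha}$. Gradients, Hessians, and Jacobians are real ones, taken with the inner product $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$, and dimensions are real. Smooth means $C^\infty$. The letter $C$ denotes positive constants that may change from line to line.

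\subsection{Stability Tools}
We use three known facts.
\begin{enumerate}
\item[(F1)] If all leading principal minors of a complex square matrix $M$ are nonzero, then $KM$ is Hurwitz for some complex diagonal $K$ \cite{ballantine1970}.
\item[(F2)] For a smooth complete vector field on $\mathbb R^n$, consider the equilibria at which the Jacobian has an eigenvalue with positive real part. The initial states whose trajectories converge to one of them form a null set. This follows from the center-stable manifold theorem \cite{kelley1967} and a countable covering; see \cite[proof of Thm.~4]{zhao2026}.
\item[(F3)] Let $\mathcal M$ be a $d$-dimensional manifold of equilibria of a smooth vector field. If all but $d$ eigenvalues of the Jacobian at $x^\circ\in\mathcal M$ have negative real parts, then there are $C,\varrho>0$ such that each trajectory starting near $x^\circ$ has a limit $x_\infty\in\mathcal M$ and $|x(t)-x_\infty|\leq Ce^{-\varrho t}\dist(x(0),\mathcal M)$ \cite{aulbach1984}.
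\end{enumerate}

\section{Problem Formulation}\label{sec:prob}
The agents obey $\dot p_j=u_j$ with $p_j,u_j\in\mathbb C$. The target $p^*\in\mathbb C^N$ has pairwise distinct entries, except in Corollary~\ref{cor:gains}, and the desired set is
\begin{equation*}
\mathcal S^*=\{z\mathbf 1+e^{\ii\alpha}p^*:z\in\mathbb C,\ \alpha\in\mathbb R\}.
\end{equation*}
The frame of agent $j$ is rotated by an unknown constant angle $\vartheta_j$, and the agent measures $y_j=\big(e^{-\ii\vartheta_j}(p_l-p_j)\big)_{l\in\mathcal N_j}$. A \emph{communication pattern} is a set $\mathcal A$ of arcs $(j,l)$ with $\{j,l\}\in\mathcal E$. The arc $(j,l)$ allows $j$ to send to $l$. Controllers may depend on $\mathcal G$, $\mathcal A$, and $p^*$, but not on the angles $\vartheta_j$.

In a \emph{memoryless scalar controller}, agent $j$ sends along each outgoing arc at most one real number, which is a function of $y_j$. Its local input $e^{-\ii\vartheta_j}u_j$ is a function of $y_j$ and of the numbers that it receives. All these functions are defined and smooth everywhere.

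\begin{problem}\label{prob}
Given $\mathcal G$, $\mathcal A$, and $p^*$, find a memoryless scalar controller such that, for all frame angles, $\mathcal S^*$ consists of equilibria and is locally exponentially stable, and $p(t)$ converges to a point of $\mathcal S^*$ for almost every $p(0)$.
\end{problem}

For the lower bound, we allow more and ask for less. Let $\mathcal I_j$ consist of $j$ and of the agents from which $j$ can be reached along arcs of $\mathcal A$. In a \emph{general controller}, agent $j$ has a state $\xi_j\in\mathbb R^{n_j}$, $n_j\geq0$, and
\begin{equation}\label{eq:general}
\big(e^{-\ii\vartheta_j}u_j,\ \dot\xi_j\big)=\Phi_j\big((y_l,\xi_l)_{l\in\mathcal I_j}\big),
\end{equation}
where $\Phi_j$ is smooth on some open set. All data may thus be relayed instantly. Write $x=(p,\xi)$. The controller \emph{holds the formation} if, for every choice of frame angles, there are an equilibrium $x^\circ=(p^\circ,\xi^\circ)$ with $p^\circ\in\mathcal S^*$ and constants $C,\varrho>0$ such that all solutions starting near $x^\circ$ exist for $t\geq0$ and satisfy
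\begin{equation}\label{eq:hold}
\dist(p(t),\mathcal S^*)\leq Ce^{-\varrho t}|x(0)-x^\circ|.
\end{equation}

\begin{rem}
Every solution of Problem~\ref{prob} holds the formation, and so does the controller of \cite{zhao2026}, by its Proposition~1. The definition does not cover time-varying, hybrid, or nonsmooth feedback, slower-than-exponential convergence, or closed loops that never come to rest. We claim no lower bound in those cases.
\end{rem}

\section{Geometric Representation and Graph Condition}\label{sec:graph}
\subsection{Edge Ratios Along a Path}
The \emph{ratio} of an edge $\{j,l\}$ is
\begin{equation*}
\sigma_{jl}=\sigma_{lj}:=\frac{p_l-p_j}{p_l^*-p_j^*}.
\end{equation*}
We have $p\in\mathcal S^*$ exactly when all ratios equal one number of modulus one. On a path $v_0,\ldots,v_n$, let each interior agent try to equalize its two ratios:
\begin{equation}\label{eq:path}
u_{v_l}=K_l\big(\sigma_{v_lv_{l+1}}-\sigma_{v_{l-1}v_l}\big),\qquad 0<l<n,
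\end{equation}
with $K_l\in\mathbb C$. Put $q=p^*_{v_n}-p^*_{v_0}$ and $t_l=(p^*_{v_l}-p^*_{v_0})/q$. Define the \emph{end-to-end ratio} and the \emph{path errors} by
\begin{equation*}
s=\frac{p_{v_n}-p_{v_0}}{q},\qquad \eta_l=p_{v_l}-(1-t_l)p_{v_0}-t_lp_{v_n}.
\end{equation*}
Then $\eta_0=\eta_n=0$, and with $d_l=p^*_{v_l}-p^*_{v_{l-1}}$,
\begin{equation}\label{eq:ratio}
\sigma_{v_{l-1}v_l}=s+(\eta_l-\eta_{l-1})/d_l.
\end{equation}

\begin{lem}\label{lem:path}
For $n\geq2$, there are gains $K_l$ and a Hurwitz matrix $A$ such that $\eta=(\eta_1,\ldots,\eta_{n-1})$ satisfies
\begin{equation}\label{eq:eta}
\dot\eta_l=(A\eta)_l-(1-t_l)u_{v_0}-t_lu_{v_n}.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:ratio}, $u_{v_l}=K_l(M\eta)_l$, where $(M\eta)_l=(\eta_{l+1}-\eta_l)/d_{l+1}-(\eta_l-\eta_{l-1})/d_l$. Suppose that $(\eta_1,\ldots,\eta_m)$ lies in the kernel of the leading $m\times m$ submatrix of $M$, and set $\eta_0=\eta_{m+1}=0$. Then $\eta_l-\eta_{l-1}=zd_l$ for one $z\in\mathbb C$ and all $l\leq m+1$. Summation gives $z(p^*_{v_{m+1}}-p^*_{v_0})=0$, so $z=0$ and the vector vanishes. Hence (F1) applies, and we take $A=KM$.
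\end{proof}

\subsection{Deaf Branches and Tripods}
A branch $\mathcal B$ at $c$ is \emph{deaf} if $\mathcal A$ has no arc from $c$ into $\mathcal B$. In that case no arc enters $\mathcal B$ at all. We call $\mathcal A$ \emph{admissible} if there are no four pairwise disjoint deaf branches.

\begin{lem}\label{lem:two}
Let $\mathcal B,\mathcal B'$ be branches at $c,c'$ with $\mathcal B\cup\mathcal B'\neq\mathcal V$. Then either one contains the other, or they are disjoint with $c\notin\mathcal B'$ and $c'\notin\mathcal B$.
\end{lem}
\begin{proof}
We cannot have both $c\in\mathcal B'$ and $c'\in\mathcal B$, since $\mathcal B\cup\mathcal B'$ would then have no outside neighbor. If the branches meet and neither contains the other, each contains an outside neighbor of the other by connectedness, which is the excluded case. If they are disjoint and $c\in\mathcal B'$, then a neighbor of $c$ in $\mathcal B$ is an outside neighbor of $\mathcal B'$ and equals $c'$. This is again excluded, and the case $c'\in\mathcal B$ is symmetric.
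\end{proof}

\begin{proposition}\label{prop:tripod}
A pattern is admissible if and only if some tripod has a vertex in every deaf branch.
\end{proposition}
\begin{proof}
Let $\mathcal A$ be admissible, and fix a vertex $a_0$. By Lemma~\ref{lem:two}, the inclusion-minimal deaf branches avoiding $a_0$, say $\mathcal B_1,\ldots,\mathcal B_m$, are pairwise disjoint. Hence $m\leq3$. Pick $a_k\in\mathcal B_k$. Every deaf branch avoiding $a_0$ contains one of these vertices. If $m\leq2$, a tripod through $a_0,\ldots,a_m$ therefore suffices.

If $m=3$, a deaf branch $\mathcal B\ni a_0$ meets some $\mathcal B_k$ by admissibility, and it is not contained in $\mathcal B_k$. Lemma~\ref{lem:two} gives $\mathcal B\supseteq\mathcal B_k$ or $\mathcal B\cup\mathcal B_k=\mathcal V$. In both cases $\mathcal B$ contains one of $a_1,a_2,a_3$, so a tripod through them suffices.

Conversely, suppose that a subtree $\mathcal T$ meets four pairwise disjoint branches, and let $\mathcal B$, at $c$, be one of them. Then $\mathcal T$ contains $c$, and $\mathcal B$ contains a component of $\mathcal T-c$, hence a leaf of $\mathcal T$. Thus $\mathcal T$ has at least four leaves.
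\end{proof}

\begin{proposition}\label{prop:count}
The smallest admissible patterns have exactly $\kappa(\mathcal G)$ arcs.
\end{proposition}
\begin{proof}
Fix a tripod $\mathcal T$, and call a block \emph{free} if it contains no edge of $\mathcal T$. When the edges of a free block $\mathcal K$ are deleted, $\mathcal T$ lies in one component. Let $c(\mathcal K)$ be the vertex of $\mathcal K$ in this component. Since $\mathcal K-c(\mathcal K)$ is connected, the union of the other components is a branch at $c(\mathcal K)$. It avoids $\mathcal T$ and is entered only through edges of $\mathcal K$. Hence, if $\mathcal T$ meets every deaf branch, every free block carries an arc. With Proposition~\ref{prop:tripod}, this gives $|\mathcal A|\geq\kappa(\mathcal G)$ for admissible $\mathcal A$.

Now let $\mathcal T$ attain $\tau(\mathcal G)$, and in each free block $\mathcal K$ choose one arc leaving $c(\mathcal K)$. Let $\mathcal B$ be a branch at $c$ that avoids $\mathcal T$, and let $\mathcal K$ be the block of an edge from $c$ into $\mathcal B$. Then $\mathcal K-c$ lies in $\mathcal B$, so $\mathcal K$ is free. The set $\mathcal V\setminus\mathcal B$ is connected, contains $c$ and $\mathcal T$, and spans no edge of $\mathcal K$. Thus $c(\mathcal K)=c$, and $\mathcal B$ is not deaf. These $\kappa(\mathcal G)$ arcs are therefore admissible.
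\end{proof}

\subsection{Necessity of the Graph Condition}
A general controller need not commute with rotations, since an agent may use the axes of its own frame. The next lemma deals with this possibility. For a smooth vector-valued map $\Psi(\theta,\xi)$ on an open subset of $\mathbb R\times\mathbb R^m$, let $D(\Psi)$ be the set of $\theta$ for which some $\xi$ satisfies
\begin{equation}\label{eq:bad}
\Psi(\theta,\xi)=0,\qquad \partial_\theta\Psi(\theta,\xi)\notin\operatorname{range}\partial_\xi\Psi(\theta,\xi).
\end{equation}

\begin{lem}\label{lem:sard}
For any two such maps, the set $D(\Psi)-D(\Psi')=\{\theta-\theta':\theta\in D(\Psi),\,\theta'\in D(\Psi')\}$ has measure zero.
\end{lem}
\begin{proof}
At a point satisfying \eqref{eq:bad}, every vector in $\ker d\Psi$ has zero $\theta$-component. Choose components $\Psi_I$ of $\Psi$ whose differentials form a basis of the row space of $d\Psi$ at this point. The point lies on the manifold
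$$\mathcal M_I=\{\Psi_I=0,\ d\Psi_I\text{ has full row rank}\},$$
whose tangent space there is $\ker d\Psi$. It is therefore a critical point of $\theta$ on $\mathcal M_I$. The same holds for $\Psi'$. Hence each element of $D(\Psi)-D(\Psi')$ is a critical value of $\theta-\theta'$ on one of finitely many manifolds $\mathcal M_I\times\mathcal M'_{I'}$, and Sard's theorem applies.
\end{proof}

\begin{thm}\label{thm:nec}
If a general controller \eqref{eq:general} over $\mathcal A$ holds the formation, then $\mathcal A$ is admissible.
\end{thm}
\begin{proof}
Suppose that $\mathcal B_1,\ldots,\mathcal B_4$ are pairwise disjoint deaf branches at $c_1,\ldots,c_4$. By Lemma~\ref{lem:two}, every $c_k$ lies in $\mathcal R:=\mathcal V\setminus\bigcup_k\mathcal B_k$.

\emph{Choice of frames.} For $j\in\mathcal B_k$ we have $\mathcal I_j\subseteq\mathcal B_k$. Let $\Psi_k(\theta,\xi_{\mathcal B_k})$ stack the maps $\Phi_j$, $j\in\mathcal B_k$, evaluated at the measurements $y_j=(e^{\ii\theta}(p_l^*-p_j^*))_{l\in\mathcal N_j}$. By Lemma~\ref{lem:sard}, we can choose $\theta_1,\ldots,\theta_4$ with
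$$\theta_l-\theta_k\notin D(\Psi_k)-D(\Psi_l),\qquad k\neq l.$$
Set $\vartheta_j=\theta_k$ on $\mathcal B_k$ and $\vartheta_j=0$ on $\mathcal R$. Let $x^\circ$ be an equilibrium as in \eqref{eq:hold}, with $p^\circ=z\mathbf 1+e^{\ii\alpha}p^*$, and let $J$ be the Jacobian of the closed loop at $x^\circ$. Each $\Psi_k$ vanishes at $(\alpha-\theta_k,\xi^\circ_{\mathcal B_k})$, and $\alpha-\theta_k\in D(\Psi_k)$ for at most one $k$. After relabeling, there are thus vectors $\hat\xi_k$ such that, at these points,
\begin{equation}\label{eq:neutral}
\partial_\theta\Psi_k+\partial_\xi\Psi_k\,\hat\xi_k=0,\qquad k=1,2,3.
\end{equation}

\emph{Variations unnoticed by the branches.} Let $X$ be the space of variations $(\delta p,\delta\xi)$ supported on the agents of $\mathcal R$. Let $Y$ be the space of variations that are arbitrary on $\mathcal R$ and satisfy
$$\delta p_j=\delta p_{c_k}+\ii\omega_k(p_j^\circ-p^\circ_{c_k})\quad(j\in\mathcal B_k),\qquad \delta\xi_{\mathcal B_k}=\omega_k\hat\xi_k,$$
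where $\omega_1,\omega_2,\omega_3\in\mathbb R$ are free, $\omega_4=0$, and $\hat\xi_4=0$. Then $\dim Y=\dim X+3$. All neighbors of agents in $\mathcal B_k$ lie in $\mathcal B_k\cup\{c_k\}$, so such a variation acts on their measurements as the variation $\omega_k$ of $\theta$ does. By \eqref{eq:neutral}, $JY\subseteq X$.

\emph{Dimension count.} Among the subspaces of $X$ on which $\delta p=0$, let $X_0$ be the largest $J$-invariant one. Put $Y_0=\{v\in Y:Jv\in X_0\}$. This is the kernel of a linear map from $Y$ to $X/X_0$, so $\dim Y_0\geq\dim X_0+3$. If $v\in Y_0$ has $\delta p=0$, then all $\omega_k$ vanish and $v\in X$. The space $X_0+\mathbb Rv$ is then $J$-invariant, so $v\in X_0$. The position components of $Y_0$ therefore form a space of dimension at least three.

A vector tangent to $\mathcal S^*$ at $p^\circ$ has the form $z'\mathbf 1+\ii\omega p^\circ$. If it is the position component of an element of $Y$, then $\omega=\omega_4=0$. Such vectors span only two dimensions. Hence some $v=(\delta p,\delta\xi)\in Y_0$ has $\delta p$ at a distance $d>0$ from the tangent space.

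\emph{Contradiction.} Since $e^{Jt}v-v=\int_0^te^{Jt'}Jv\,dt'\in X_0$, the position component of $e^{Jt}v$ equals $\delta p$ for all $t$. For fixed $t$, the solution starting at $x^\circ+\epsilon v$ thus satisfies $\dist(p(t),\mathcal S^*)=\epsilon d+o(\epsilon)$ as $\epsilon\downarrow0$. Now \eqref{eq:hold} gives $d\leq Ce^{-\varrho t}|v|$ for all $t$, which is impossible.
\end{proof}

\section{Controller Design and Convergence Analysis}\label{sec:ctrl}
\subsection{Memoryless Formation Controller}\label{sec:design}
Let $\mathcal A$ be admissible, and let $\mathcal T$ be a tripod given by Proposition~\ref{prop:tripod}. The agents of $\mathcal T$ form their part of the shape without messages. The other agents are then attached in succession.

\emph{Coordinates on the tripod.} We regard $\mathcal T$ as $\nu\in\{1,3\}$ paths, called legs, that run from a hub $o$ to tips $a_1,\ldots,a_\nu$. If $\mathcal T$ is a path, then $\nu=1$ and $o$ is one of its ends. Put $q_k=p^*_{a_k}-p^*_o$ and $s_k=(p_{a_k}-p_o)/q_k$. Let $\sigma_k^{\rm in}$ and $\sigma_k^{\rm out}$ be the ratios of the edges of leg $k$ at $o$ and at $a_k$, respectively.

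\emph{The potential.} For $z\in\mathbb C$, define
\begin{align*}
w(z)&=\frac{|z|^2-1}{2}-\log\frac{1+|z|^2}{2}\geq0,\\
g(z)&=\nabla w(z)=\frac{|z|^2-1}{|z|^2+1}\,z.
\end{align*}
If $\nu=1$, let $W=w$ and $\mu_1=1$.

If $\nu=3$, let $\mu_k=1+\ii\beta_k$ and $\lambda_k=\mu_k/\bar q_k$, where $\beta_3=0$ and $\beta_1,\beta_2\in\mathbb R$ are chosen so that
\begin{equation}\label{eq:line}
\begin{gathered}
|\lambda_1|\neq|\lambda_2|,\text{ and the line through }\lambda_1,\lambda_2\\
\text{misses the disk }\{|z|\leq|\lambda_3|\}.
\end{gathered}
\end{equation}
Such a choice exists. As $\beta_k$ varies, $\lambda_k$ runs over the line $\{z:\langle q_k,z\rangle=1\}$, and the lines for $k=1,2$ differ because $q_1\neq q_2$. A transversal far from the origin meets them in two distinct points and misses the disk. If these points have equal moduli, we move one of them slightly along its line.

Where $s_1s_2s_3\neq0$, define, modulo $2\pi$,
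\begin{equation*}
\varphi_k=\arg s_k-\beta_k\log|s_k|,\quad \psi_2=\varphi_1-\varphi_2,\quad \psi_3=\varphi_1-\varphi_3.
\end{equation*}
Writing $\nabla_k$ for the gradient in $s_k$, we have
\begin{equation}\label{eq:phi}
\nabla_k\varphi_k=\ii\mu_k/\bar s_k,\qquad\langle\nabla_k\varphi_k,\mu_ks_k\rangle=0.
\end{equation}
Thus $\varphi_k$ is constant along the spiral with direction $\mu_ks_k$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $[\frac34,\frac54]$ and has support in $(\frac12,\frac32)$, and put $\chi(s)=\prod_k\chi_0(|s_k|)$. For $\delta,\gamma>0$, set
\begin{align*}
V&=1-\cos\psi_2+\delta(1+\cos\psi_2)(1-\cos\psi_3),\\
W(s)&=\textstyle\sum_kw(s_k)+\gamma\chi(s)V,
\end{align*}
where $\chi V$ is extended by zero.

In both cases, $W$ is smooth and nonnegative on $\mathbb C^\nu$, has compact sublevel sets, and satisfies $W(e^{\ii\alpha}s)=W(s)$. Its gradient is globally Lipschitz, because $g$ is and $\chi V$ has compact support.

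\emph{Inputs on the tripod.} The interior agents of each leg use \eqref{eq:path} with the gains of Lemma~\ref{lem:path}. With $\varepsilon>0$ and $h(s):=\sum_k\nabla_kW(s)/\bar q_k$, the tips and the hub use
\begin{equation}\label{eq:core}
u_{a_k}=-\varepsilon\mu_kq_k\,g(\sigma_k^{\rm out}),\qquad u_o=\varepsilon\,h(\sigma_1^{\rm in},\ldots,\sigma_\nu^{\rm in}).
\end{equation}

\emph{The remaining agents.} Let $\mathcal U$ be the set of agents whose inputs are already defined, initially the vertex set of $\mathcal T$. While $\mathcal U\neq\mathcal V$, take a component $\mathcal C$ of $\mathcal G-\mathcal U$ and enlarge $\mathcal U$ by one of two steps, both of which keep $\mathcal U$ connected.
\begin{enumerate}
\item[(S1)] If $\mathcal C$ has two distinct neighbors in $\mathcal U$, join them by a path whose interior is a nonempty subset of $\mathcal C$. Its interior agents use \eqref{eq:path} with the gains of Lemma~\ref{lem:path} and are added to $\mathcal U$.
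\item[(S2)] Otherwise $\mathcal C$ is a branch at some $c\in\mathcal U$. It avoids $\mathcal T$, so there is an arc $(c,v)\in\mathcal A$ with $v\in\mathcal C$. Choose a neighbor $c'\in\mathcal U$ of $c$. Agent $c$ sends
\begin{equation}\label{eq:msg}
m_{cv}=\frac{\operatorname{Im}(\sigma_{c'c}\,\bar\sigma_{cv})}{1+|\sigma_{c'c}|^2+|\sigma_{cv}|^2}\in\big(-\tfrac12,\tfrac12\big).
\end{equation}
Agent $v$ is added to $\mathcal U$ and uses, with any $k_1,k_2>0$,
\begin{equation}\label{eq:informed}
u_v=(p_v^*-p_c^*)\big(-k_1g(\sigma_{cv})+\ii k_2m_{cv}\sigma_{cv}\big).
\end{equation}
\end{enumerate}
At every stage, the inputs of the agents in $\mathcal U$ depend only on the positions in $\mathcal U$. All inputs are smooth and globally Lipschitz, so each of these subsystems has a complete flow.

\begin{rem}[Role of the spirals]
If the tips moved radially, then $\lambda_k=1/\bar q_k$ would be the inverse of $q_k$ in the unit circle. The $\lambda_k$ would be collinear whenever the targets of the hub and the tips lie on one circle or line, as they do in a regular polygon, and \eqref{eq:torus} below would fail. Condition \eqref{eq:line} removes this degeneracy.
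\end{rem}

\subsection{Convergence Analysis}
Write $G(s)=(g(s_1),\ldots,g(s_\nu))$ and $r(s)=|G(s)|+|h(s)|$. Each tip responds to only one real quantity. The next lemma shows that the tips and the hub together nevertheless detect the whole gradient of $W$.

\begin{lem}\label{lem:W}
For suitable $\delta,\gamma>0$, the following hold on $\mathbb C^\nu$:
\begin{enumerate}
\item[(i)] $\langle\nabla_kW,\mu_kg(s_k)\rangle\geq\frac12|g(s_k)|^2$ for every $k$;
\item[(ii)] $C^{-1}|\nabla W|\leq r\leq C|\nabla W|$;
\item[(iii)] $W$ is real analytic near each critical point. The circle $\mathcal Z=\{e^{\ii\alpha}\mathbf 1:\alpha\in\mathbb R\}$ consists of critical points at which the Hessian is positive semidefinite with a one-dimensional kernel. At every other critical point, the Hessian has a negative eigenvalue.
\end{enumerate}
\end{lem}
\begin{proof}
The critical points of $w$ are the origin, where its Hessian is $-I$, and the points of the unit circle, where its second radial derivative is $1$. This settles $\nu=1$, so let $\nu=3$.

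\emph{Choice of $\delta$.} Take $\delta\leq\frac14$. The derivatives $V_k=\partial V/\partial\psi_k$ are
\begin{align*}
V_2&=\big(1-\delta(1-\cos\psi_3)\big)\sin\psi_2,\\
V_3&=\delta(1+\cos\psi_2)\sin\psi_3,
\end{align*}
so $|V_2|\geq\frac12|\sin\psi_2|$. On the torus $\mathbb T=\{|s_1|=|s_2|=|s_3|=1\}$ we have $G=0$, $\chi=1$, and $\nabla\chi=0$. With $\zeta_k=\lambda_ks_k$, \eqref{eq:phi} gives
$$h=\ii\gamma\big[(\zeta_1-\zeta_2)V_2+(\zeta_1-\zeta_3)V_3\big]\quad\text{on }\mathbb T.$$
We claim that, for small $\delta$,
\begin{equation}\label{eq:torus}
|V_2|+|V_3|\leq C\big|(\zeta_1-\zeta_2)V_2+(\zeta_1-\zeta_3)V_3\big|\quad\text{on }\mathbb T.
\end{equation}
If $\psi_2=0$, then $s_1=s_2$, and the line through $\zeta_1,\zeta_2$ is a rotation about the origin of the line in \eqref{eq:line}. It misses $\zeta_3$, since $|\zeta_3|=|\lambda_3|$. Hence $\zeta_1-\zeta_2$ and $\zeta_1-\zeta_3$ are linearly independent over $\mathbb R$. By compactness, they are uniformly independent for $|\psi_2|\leq\psi_0$, where $\psi_0\in(0,\pi)$ does not depend on $\delta$. This proves \eqref{eq:torus} in that region.

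For $\psi_0\leq|\psi_2|\leq\pi$, we have $1+\cos\psi_2\leq\cot(\psi_0/2)|\sin\psi_2|$, and therefore $|V_3|\leq2\delta\cot(\psi_0/2)|V_2|$. Moreover, $|\zeta_1-\zeta_2|\geq\Delta:=\big||\lambda_1|-|\lambda_2|\big|>0$. Fix $\delta$ so small that
$$4\delta\cot(\psi_0/2)(|\lambda_1|+|\lambda_3|)\leq\Delta.$$
The modulus on the right of \eqref{eq:torus} is then at least $\Delta|V_2|/2$, and the claim follows.

\emph{Choice of $\gamma$ and proof of (i).} Since $g(s_k)$ is a real multiple of $s_k$ and $\operatorname{Re}\mu_k=1$, \eqref{eq:phi} yields
$$\langle\nabla_kW,\mu_kg(s_k)\rangle=|g(s_k)|^2+\gamma V\langle\nabla_k\chi,\mu_kg(s_k)\rangle.$$
The gradient $\nabla_k\chi$ is bounded. It vanishes unless $|s_k|\in[\frac12,\frac34]\cup[\frac54,\frac32]$, where $|g(s_k)|$ is bounded away from zero. Thus $|\nabla_k\chi|\leq C|g(s_k)|$. As $V$ is bounded, (i) holds for small $\gamma$, which we now fix.

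\emph{Proof of (ii).} The upper bound follows from (i) and the definition of $h$. Outside the support of $\chi$, the lower bound holds because $\nabla W=G$. On $\mathbb T$, \eqref{eq:torus} gives $|\nabla W|\leq C(|V_2|+|V_3|)\leq C|h|$. For $s$ in the support of $\chi$, let $\hat s_k=s_k/|s_k|$. Then $\hat s\in\mathbb T$ and $|s-\hat s|\leq C|G(s)|$. Since $\nabla W$ and $h$ are Lipschitz,
$$|\nabla W(s)|\leq C|h(\hat s)|+C|G(s)|\leq Cr(s).$$

\emph{Proof of (iii).} At a critical point, (i) gives $|s_k|\in\{0,1\}$ for all $k$. Hence $\chi$ is locally constant, and $W$ is analytic nearby. If some $s_k=0$, then $W=\sum_lw(s_l)$ nearby, and the Hessian is negative in the directions of $s_k$.

Near $\mathbb T$, we have $W=\sum_kw(|s_k|)+\gamma V(\psi_2,\psi_3)$ in the coordinates $(|s_1|,|s_2|,|s_3|,\varphi_1,\psi_2,\psi_3)$. The critical points of $V$ are the circle $\psi_2=\pi$, where $\partial^2V/\partial\psi_2^2\leq-\frac12$; the point $(0,\pi)$, where $\partial^2V/\partial\psi_3^2=-2\delta$; and the point $(0,0)$, where the Hessian of $V$ is $\operatorname{diag}(1,2\delta)$. The last one corresponds to $\mathcal Z$.
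\end{proof}

The closed loop is not a gradient flow, but the following standard extension of the gradient arguments applies to it; compare \cite{absil2005}.

\begin{lem}\label{lem:descent}
Let $f$ be a smooth vector field on $\mathbb R^n$. Let $\mathcal H$ be a smooth function with compact sublevel sets that is analytic near each critical point, and suppose that
\begin{equation}\label{eq:descent}
\langle\nabla\mathcal H,f\rangle\leq-C^{-1}|\nabla\mathcal H|^2,\qquad|f|\leq C|\nabla\mathcal H|.
\end{equation}
Then each solution of $\dot x=f(x)$ converges to a critical point, and $\int_0^\infty|\nabla\mathcal H|\,dt<\infty$. At a critical point, the Jacobian of $f$ has as many eigenvalues with negative (positive) real part as the Hessian of $\mathcal H$ has positive (negative) eigenvalues.
\end{lem}
\begin{proof}
A nonconstant solution is bounded, and by the invariance principle it has a critical point $x_\infty$ as a limit point. Along it, $E=\mathcal H-\mathcal H(x_\infty)$ is positive and decreases to zero. On a ball around $x_\infty$, the {\L}ojasiewicz inequality gives $|E|^{\theta}\leq C|\nabla\mathcal H|$ for some $\theta\in(0,1)$. In this ball, \eqref{eq:descent} implies
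$$|\dot x|+|\nabla\mathcal H|\leq-C\tfrac{d}{dt}E^{1-\theta}.$$
Once the solution is close enough to $x_\infty$, it therefore cannot leave the ball. Integration proves the first assertion.

Let $J$ and $Q$ be the Jacobian and the Hessian at a critical point. Expanding \eqref{eq:descent} gives $\langle Qv,Jv\rangle\leq-C^{-1}|Qv|^2$ and $|Jv|\leq C|Qv|$. Thus $J$ vanishes on $\ker Q$. On $\mathbb R^n/\ker Q$, the form $Q$ is nondegenerate and $QJ+J^\top Q$ is negative definite. The inertia theorem \cite{ostrowski1962} gives the eigenvalue counts.
\end{proof}

For a set $\mathcal U$ arising in the construction, let $\mathcal S^*_{\mathcal U}$ be the projection of $\mathcal S^*$ onto the positions $p_{\mathcal U}$. We call $\mathcal U$ \emph{settled} if its subsystem has two properties:
\begin{enumerate}
\item[(a)] each point of $\mathcal S^*_{\mathcal U}$ is an equilibrium at which all but three eigenvalues of the Jacobian have negative real parts;
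\item[(b)] for almost every initial condition, $p_{\mathcal U}(t)$ converges to a point of $\mathcal S^*_{\mathcal U}$.
\end{enumerate}

\begin{proposition}\label{prop:core}
Let $\delta,\gamma$ be as in Lemma~\ref{lem:W}. The vertex set of $\mathcal T$ is settled for all sufficiently small $\varepsilon>0$. If every leg is a single edge, it is settled for all $\varepsilon>0$.
\end{proposition}
\begin{proof}
Let $\eta$ stack the path errors of the legs. Then $(p_o,s,\eta)$ are linear coordinates, in which $\mathcal S^*_{\mathcal U}=\{s\in\mathcal Z,\ \eta=0\}$ and $(s,\eta)$ evolves autonomously. By \eqref{eq:ratio}, $\sigma_k^{\rm in}$ and $\sigma_k^{\rm out}$ differ from $s_k$ by at most $C|\eta|$. Since $g$ and $h$ are globally Lipschitz, \eqref{eq:eta} and \eqref{eq:core} give
\begin{align*}
\dot s_k&=-\varepsilon\big(\mu_kg(s_k)+h(s)/q_k\big)+\varepsilon\,O(|\eta|),\\
\dot\eta&=A\eta+\varepsilon\,O\big(r(s)+|\eta|\big).
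\end{align*}
Here $A$ is block diagonal and Hurwitz, and the bounds hold globally with constants independent of $\varepsilon$.

Let $P>0$ solve $A^\dagger P+PA=-I$, and put $\mathcal H=W(s)+\eta^\dagger P\eta$. The definition of $h$ gives $\sum_k\langle\nabla_kW,h/q_k\rangle=|h|^2$. By Lemma~\ref{lem:W}(i)--(ii), there is $C_1$, independent of $\varepsilon$, such that
$$\dot{\mathcal H}\leq-\varepsilon\big(\tfrac12|G|^2+|h|^2\big)-|\eta|^2+\varepsilon C_1\big(r|\eta|+|\eta|^2\big).$$
We have $\frac12|G|^2+|h|^2\geq r^2/4$ and $C_1r|\eta|\leq r^2/8+2C_1^2|\eta|^2$. Hence
$$\dot{\mathcal H}\leq-\frac{\varepsilon}{8}r^2-\frac12|\eta|^2$$
whenever $\varepsilon(C_1+2C_1^2)\leq\frac12$. If every leg is a single edge, then $\eta$ is absent and no bound on $\varepsilon$ is needed.

By Lemma~\ref{lem:W}(ii), $|\nabla\mathcal H|$ is comparable to $r+|\eta|$, so Lemma~\ref{lem:descent} applies to $(s,\eta)$. Every trajectory converges to a point $(s_\infty,0)$ with $\nabla W(s_\infty)=0$. The position $p_o$ converges too, since $|u_o|\leq C|\nabla\mathcal H|$. If $s_\infty\notin\mathcal Z$, then Lemmas~\ref{lem:W}(iii) and~\ref{lem:descent} give an eigenvalue with positive real part at the limit. Thus (b) follows from (F2). On $\mathcal Z\times\{0\}$, all inputs vanish, and the same lemmas show that all but one eigenvalue of the $(s,\eta)$-system have negative real parts. The coordinate $p_o$ adds two zero eigenvalues, which proves (a).
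\end{proof}

\begin{proposition}\label{prop:step}
If $\mathcal U$ is settled, then so is the set obtained from it by (S1) or (S2).
\end{proposition}
\begin{proof}
The new agents do not affect $p_{\mathcal U}$, so all Jacobians are block triangular. The new inputs vanish on the enlarged target set. By Fubini's theorem, in proving (b) we may assume that $p_{\mathcal U}(t)\to z\mathbf 1+e^{\ii\alpha}p^*_{\mathcal U}$. The inputs in $\mathcal U$ then tend to zero.

\emph{Step (S1).} In the coordinates $(p_{\mathcal U},\eta)$, the new diagonal block is the Hurwitz matrix of \eqref{eq:eta}, which gives (a). The same equation gives $\eta\to0$. Since $(1-t_l)p^*_{v_0}+t_lp^*_{v_n}=p^*_{v_l}$, we obtain $p_{v_l}\to z+e^{\ii\alpha}p^*_{v_l}$, which gives (b).

\emph{Step (S2): limits.} The ratio $\sigma=\sigma_{cv}$ obeys
$$\dot\sigma=-k_1g(\sigma)+\ii k_2m_{cv}\sigma-u_c/(p_v^*-p_c^*),$$
where $u_c\to0$ and $\sigma_{c'c}\to e^{\ii\alpha}$. Hence $\rho=|\sigma|$ satisfies $\dot\rho=-k_1g(\rho)+e(t)$ almost everywhere, with $e(t)\to0$. Once $|e|$ stays below $k_1|g(\rho_0)|$, the level $\rho_0$ can be crossed only in the direction of $-g(\rho_0)$. Applied to all levels $\rho_0\geq2$, this shows that $\rho$ is bounded. It also shows that no level other than $0$ and $1$ is crossed infinitely often in both directions, so $\rho$ converges. The limit must be a zero of $g$, i.e., $0$ or $1$.

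If $\rho\to1$, a continuous choice of $\theta=\arg\sigma-\alpha$ satisfies $\dot\theta=-\frac{k_2}{3}\sin\theta+o(1)$. The levels $\frac\pi2+\pi\mathbb Z$ eventually confine $\theta$ to a bounded interval, and the same argument shows that $\theta$ converges to a multiple of $\pi$. Therefore $\sigma$ converges to $0$, $-e^{\ii\alpha}$, or $e^{\ii\alpha}$.

\emph{Step (S2): stability.} In the coordinates $(p_{\mathcal U},\sigma)$, the new diagonal block has the eigenvalues $(k_1,k_1)$ at $\sigma=0$ and $(-k_1,\mp k_2/3)$ at $\sigma=\pm e^{\ii\alpha}$. This gives (a). By (F2) for the enlarged subsystem, the limits $0$ and $-e^{\ii\alpha}$ arise only from a null set, which gives (b).
\end{proof}

\begin{thm}\label{thm:suff}
Let the target positions be pairwise distinct and let $\mathcal A$ be admissible. With the gains of Lemmas~\ref{lem:path} and~\ref{lem:W} and Proposition~\ref{prop:core}, the controller of Section~\ref{sec:design} solves Problem~\ref{prob}. The initial conditions from which $p(t)$ converges exponentially to a point of $\mathcal S^*$ form an open set of full measure.
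\end{thm}
\begin{proof}
By Propositions~\ref{prop:core} and~\ref{prop:step}, $\mathcal V$ is settled. Property (a) and (F3) give local exponential stability. The constants are uniform, because the closed loop commutes with rigid motions and these act transitively on $\mathcal S^*$. Consequently the basin of $\mathcal S^*$ is open, and each trajectory in it converges exponentially to a point. By (b), the basin has full measure. Section~\ref{sec:frames} verifies that the law is a memoryless scalar controller whose closed loop does not depend on the frames.
\end{proof}

\begin{thm}[Main theorem]\label{thm:main}
Let $\mathcal G$ be connected with $N\geq3$, let $p^*$ have pairwise distinct entries, and let $\mathcal A$ be a communication pattern on $\mathcal G$. The following are equivalent:
\begin{enumerate}
\item[(i)] a memoryless scalar controller over $\mathcal A$ solves Problem~\ref{prob};
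\item[(ii)] a general controller \eqref{eq:general} over $\mathcal A$ holds the formation;
\item[(iii)] there are no four pairwise disjoint deaf branches.
\end{enumerate}
\end{thm}
\begin{proof}
The definitions give (i)$\Rightarrow$(ii), Theorem~\ref{thm:nec} gives (ii)$\Rightarrow$(iii), and Theorem~\ref{thm:suff} gives (iii)$\Rightarrow$(i).
\end{proof}

\begin{corollary}\label{cor:min}
For pairwise distinct target positions, Problem~\ref{prob} can be solved with $\kappa(\mathcal G)$ arcs carrying one bounded scalar each, and no general controller holds the formation with fewer arcs.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main}, Proposition~\ref{prop:count}, and \eqref{eq:msg}.
\end{proof}

The gains that attain this minimum are computed offline from $p^*$ and may be small, and we give no convergence rate that is uniform in $N$. With $N-2$ scalars, which is still fewer than in \cite{zhao2026}, no tuning is needed and all targets of that paper are covered.

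\begin{corollary}\label{cor:gains}
Assume only that $p_j^*\neq p_l^*$ on the edges of some spanning tree of $\mathcal G$. Then Problem~\ref{prob} is solved with $N-2$ arcs and arbitrary $\varepsilon,k_1,k_2>0$.
\end{corollary}
\begin{proof}
Replace $\mathcal G$ by this tree, let $\mathcal T$ be one of its edges, and direct the other $N-2$ edges away from $\mathcal T$. No branch avoiding $\mathcal T$ is deaf. Step (S1) never occurs in a tree, and $\nu=1$, so neither Lemma~\ref{lem:path} nor \eqref{eq:line} is needed. The proofs of Propositions~\ref{prop:core} and~\ref{prop:step} and of Theorem~\ref{thm:suff} then use only that neighbors have distinct targets, and they impose no bound on the gains.
\end{proof}

\begin{rem}[The exceptional set]
No solution of Problem~\ref{prob} converges from every initial condition, by the usual topological obstruction \cite{bhat2000}. Modulo translations, $\mathcal S^*$ is a circle of equilibria in $\mathbb C^{N-1}$. If it were globally asymptotically stable, the flow would carry a disk spanning it into a tubular neighborhood of the circle, where the circle is not contractible.
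\end{rem}

\subsection{Distributed Implementation in Local Frames}\label{sec:frames}
Dividing its measurements by the stored constants $p_l^*-p_j^*$, agent $j$ obtains $e^{-\ii\vartheta_j}\sigma_{jl}$ for all $l\in\mathcal N_j$. The message \eqref{eq:msg} involves two edges at its sender and is unchanged when both ratios are multiplied by the same unit number. The sender can therefore compute it from its own measurements.

Each of the inputs \eqref{eq:path}, \eqref{eq:core}, and \eqref{eq:informed} involves only edges at the agent that applies it. If their ratios are multiplied by a common unit number, so is the input; for $h$, this follows from $W(e^{\ii\alpha}s)=W(s)$. Evaluating the same formulas on the local ratios thus yields $e^{-\ii\vartheta_j}u_j$, as required. No measured length appears alone in a denominator, so the implementation is smooth at coincident neighbors. Since nothing is stored, the closed loop is unchanged even if the frames rotate over time.

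\section{Examples}\label{sec:ex}
We evaluate \eqref{eq:kappa} on the two graphs simulated in \cite{zhao2026} and on two further families. The counts are exact and involve no simulation.

\emph{Example (a): a path of eight agents.} A path is a tripod, so $\kappa=0$. The six interior agents use \eqref{eq:path}, and the two ends use \eqref{eq:core}. The controller of \cite{zhao2026} uses $12$ phases and $12$ scalars on this graph.

\emph{Example (b): a binary tree of twenty agents.} Agent $j\geq2$ is adjacent to $\lfloor j/2\rfloor$. The tripod with hub $2$ and legs $2$--$4$--$8$--$16$, $2$--$5$--$10$--$20$, and $2$--$1$--$3$--$6$--$12$ has ten edges. Three legs from hub $3$ or $4$ have at most nine edges, three legs from any other hub have at most eight, and a path has at most seven. Hence $\kappa=19-10=9$. The agents $j\in\{7,9,11,13,14,15,17,18,19\}$ each receive one scalar from $\lfloor j/2\rfloor$. The controller of \cite{zhao2026} uses $28$ phases and $28$ scalars.

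\emph{Example (c): stars and 2-connected graphs.} A star with $N\geq4$ agents has $\kappa=N-4$, so the star with four leaves is the smallest graph with $\kappa>0$. A 2-connected graph has one block, so $\kappa=0$. In that case $\mathcal T$ can be a single edge, and all other agents are attached by (S1).

\section{Conclusion}\label{sec:con}
For planar single integrators with distinct targets and no common orientation, we characterized the communication patterns on the sensing graph under which smooth time-invariant feedback can stabilize a formation exponentially at rest. They are the patterns without four pairwise disjoint deaf branches, and the smallest ones have $\kappa(\mathcal G)$ arcs. On each of them, almost-global convergence is possible without memory and with at most one bounded scalar per arc. It remains open how the best convergence rate depends on the number of arcs, and whether the collision avoidance of \cite{bautista2026} is compatible with the minimum number.

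\end{document}
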